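# Short chords and fast Frank–Wolfe convergence

Claude

*Autonomous unpublished manuscript*

We characterize when the unmodified Frank–Wolfe method, with exact line search or Armijo steps, is fast. The feasible region is any compact convex set. The objective is a convex quadratic or, more generally, a linear function plus a function of $r$ linear forms with continuous positive definite Hessian. A fixed positive relative error, however small, is allowed in the linear subproblems, and iterations are counted in the worst case over starting points and subproblem solutions.

Apart from the classical case of a solution in the relative interior, the number of iterations needed for accuracy $\varepsilon$ lies between constant multiples of $\chi(\varepsilon)$ and $(\chi(\varepsilon)\log^2(1/\varepsilon))^{2r+1}$. Here $\chi$ measures the chords of the feasible region whose midpoints are nearly optimal. The count is thus polylogarithmic exactly when $\chi$ is. It is $o(1/\varepsilon)$ exactly when the solution set is a face. The upper bounds also hold for exact subproblems, and the power of the logarithm must grow linearly with $r$. For solvable monotone linear complementarity problems over any closed convex cone, degenerate or not, Armijo steps from a strictly feasible point give R-linear convergence of the objective. The rate depends only on the dimension and the subproblem accuracy.

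*Key words:* Minimum principle, Frank–Wolfe method, convex programs, linear complementarity.

## 1. Introduction

By the minimum principle, a point minimizes a differentiable convex function $f$ on a convex set $S$ exactly when it minimizes the linearization of $f$ at that point. The Frank–Wolfe method [6] turns this into an algorithm: minimize the linearization at the current point, and move toward the minimizer. On a compact set, $O(1/\varepsilon)$ iterations give accuracy $\varepsilon$ for smooth $f$, but some problems need exponentially fewer. Which problems are these?

Ferris and Mangasarian [5] studied minimum principle sufficiency (MPS), the property that every minimizer of the linearization at a solution is a solution. On a polyhedron, MPS lets one linear program finish the computation once the iterates are near a solution. They proved that a solvable monotone linear complementarity problem has MPS if and only if it is nondegenerate.

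MPS is not, however, what separates fast from slow convergence. Minimize $x_1^2+x_2$ on $[-1,1]\times[0,1]$, and then on $[0,1]^2$. In both problems the linearization at the solution is minimized by the whole bottom edge, so MPS fails. In the first, the method zigzags between the ends of that edge. In the second, the solution minimizes every linearization. The difference is that in the first problem the solution is the midpoint of a chord of $S$.

We show that long chords with nearly optimal midpoints are, up to logarithmic factors, the only obstruction to fast convergence. Write $h=f-\min_S f$. In its simplest form, the absence of such chords is the *short chord property*: for some constant $C$,
$$h(x)+h(y)\le C\,h\big(\tfrac12(x+y)\big)\qquad\forall x,y\in S.\tag{SC}$$

Several sufficient conditions for linear convergence are classical. They include an interior solution [20, 9], a strongly convex set with nonvanishing gradient [14], and quadratic growth of the linearization at the solution [4]. Dunn [4] also obtained the rate $o(1/k)$ under a nonsingularity condition on that linearization. Intermediate rates follow from curvature or growth assumptions [8, 12, 16]. These analyses bound the progress of each iteration separately. Under (SC) a single iteration may achieve almost nothing, so a different argument is needed. Lower bounds are known for solutions inside a face of a polytope [3, 20], for Euclidean balls [10] and for $\ell_p$ balls [11]. Other work obtains linear convergence on special sets by changing the method [13, 7]. We know of no earlier condition that is both necessary and sufficient on general convex sets.

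Section 2 treats convex programs. Its principal results, Theorems 6 and 7, bound the number of iterations above and below in terms of one geometric quantity. Corollary 8 draws the resulting characterizations. Theorem 9 shows that, for semialgebraic problems with no relative interior solution, (SC) is equivalent to a polylogarithmic count and its failure forces a polynomial one. The necessity statements allow an arbitrarily small fixed relative error in the subproblems, and the worst starting point may depend on $\varepsilon$. Example 10 shows that (SC) alone does not give a uniform linear rate.

Section 3 treats monotone complementarity problems over arbitrary closed convex cones. When solvable, they satisfy (SC) with $C=4$, and Theorem 13 gives sharper bounds for them with explicit constants.

As to notation, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm, $e$ is a vector of ones, $e_i$ is a unit coordinate vector, and $\operatorname{ri}S$ is the relative interior of $S$. A convex subset of $S$ is a *face* if it contains both ends of every segment of $S$ whose midpoint it contains. In Section 2, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem and on the subproblem accuracy, but not on $\varepsilon$ or on the iterates.

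## 2. Convex programs on compact sets

Consider the program
$$\text{minimize}\quad f(x):=\varphi(Ex)+\langle p,x\rangle\qquad\text{subject to}\quad x\in S.\tag{1}$$
Here $S\subseteq\mathbb R^n$ is nonempty, compact and convex, $E\in\mathbb R^{r\times n}$ with $r\ge1$, and $\varphi$ is twice continuously differentiable with positive definite Hessian. Every convex quadratic has this form.

Let $\bar S$ be the solution set and fix $\bar x\in\bar S$. Since $\varphi$ is strictly convex, $Ex$ is constant on $\bar S$, and so are $\nabla f$ and $\nabla^2f$. After a linear change of variables in $\mathbb R^r$ we may assume $\nabla^2\varphi(E\bar x)=I$. Define
$$|d|:=\|Ed\|=\langle d,\nabla^2f(\bar x)d\rangle^{1/2},\qquad h(x):=f(x)-f(\bar x),$$
$$\ell(x):=\langle\nabla f(\bar x),x-\bar x\rangle,\qquad g(x):=\sup_{v\in S}\langle\nabla f(x),x-v\rangle .$$
By the minimum principle and convexity, $0\le\ell\le h\le g$ on $S$.

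Choose $D>0$ with $|x-y|\le D$ on $S$, and $0<\mu\le1\le L$ with $\mu I\preceq\nabla^2\varphi\preceq LI$ on $ES$. For $x,y\in S$,
$$\tfrac12\mu|y-x|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12L|y-x|^2,\tag{2}$$
and in particular
$$\ell(x)+\tfrac12\mu|x-\bar x|^2\le h(x)\le\ell(x)+\tfrac12L|x-\bar x|^2.\tag{3}$$

**Definition 1.** Let $0<\delta\le1$. A *$\delta$-run* starts at any $x^0\in S$. While $x^k\notin\bar S$, it chooses any $v^k\in S$ with
$$G_k:=\langle\nabla f(x^k),x^k-v^k\rangle\ge\delta g(x^k),\tag{4}$$
and sets $x^{k+1}=x^k+t_k(v^k-x^k)$. One of two step rules is fixed throughout. With *exact line search*, $t_k\in[0,1]$ minimizes $f(x^{k+1})$. With *Armijo steps*, $t_k$ is the largest of $\frac12,\frac14,\frac18,\dots$ for which $f(x^{k+1})\le f(x^k)-\frac12t_kG_k$.

We write $N_\delta(\varepsilon)$ for the supremum, over all $\delta$-runs, of the number of indices $k$ with $h(x^k)>\varepsilon$.

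The case $\delta=1$ is that of exact subproblems. For a given run put
$$R_k:=|v^k-x^k|,\qquad s_k:=t_kR_k,\qquad T(j,k):=\sum_{j\le i<k}t_i,\qquad\sigma(j,k):=\sum_{j\le i<k}s_i .$$
Thus $\sigma(j,k)$ is the length of the path from $x^j$ to $x^k$. The *stage at level $\eta$* is the set of indices $k$ with $\eta<h(x^k)\le2\eta$. A *$\tau$-block* is an interval of indices $[a,b]$ within one stage such that $T(a,b)\le\tau$.

**Lemma 2.** *Let $\theta:=\mu/(2L)$. Every $\delta$-run has the following properties.*

(a) *$f(x^k)-f(x^{k+1})\ge\theta t_kG_k\ge\frac12\theta\mu s_k^2$ and $t_k\ge\theta\min\{1,G_k/R_k^2\}$.*

(b) *If $t_k<\theta$, then $s_k^2\ge\theta t_kG_k$ and $s_k\ge\theta G_k/D$.*

(c) *If $j\le j'\le k$, then $\langle\nabla f(x^j),x^{j'}-x^k\rangle\le g(x^j)\,T(j',k)$.*

(d) *For $\tau>0$, each stage is a union of at most $1+1/(\theta\delta\tau)$ $\tau$-blocks.*

**Proof.** (a) Let $t'=\min\{1,G_k/(LR_k^2)\}$, with $G_k/0=\infty$. By (2), every step $t\le t'$ decreases $f$ by at least $\frac12tG_k$. Hence the Armijo step is at least $t'/2$. The exact step lies in $[t',(L/\mu)t']$ and decreases $f$ by at least $\frac12t'G_k$. Finally, (2) and $f(x^{k+1})\le f(x^k)$ give $t_kG_k\ge\frac12\mu s_k^2$.

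(b) Here (a) gives $t_k\ge\theta G_k/R_k^2$, and both claims follow.

(c) For $i\ge j$ we have $f(x^i)\le f(x^j)$, so by convexity
$$\langle\nabla f(x^j),x^i-x^j\rangle\le0.\tag{5}$$
Hence $\langle\nabla f(x^j),x^i-v^i\rangle\le g(x^j)$. Multiply by $t_i$ and sum over $j'\le i<k$.

(d) By (a), a stage is a finite interval. Cut it from left to right into $\tau$-blocks that are as long as possible. Each block $[a,b]$ but the last has $T(a,b+1)>\tau$, so $h(x^a)-h(x^{b+1})\ge\theta\delta\eta\tau$. The total decrease within the stage is less than $\eta$. □

We now introduce the quantity that governs $N_\delta$.

**Definition 3.** For $\eta\ge0$ and $\varepsilon>0$, let
$$w(\eta):=\max\{|d|\;:\;m+d\in S,\ m-d\in S,\ h(m)\le\eta\},\qquad\chi(\varepsilon):=1+\sup_{\eta\ge\varepsilon}\frac{w(\eta)^2}{\eta}.$$

Note that $1\le\chi(\varepsilon)\le1+D^2/\varepsilon$. The two extremes have simple meanings.

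**Lemma 4.** (a) *$\chi$ is bounded if and only if* (SC) *holds.*

(b) *$\varepsilon\chi(\varepsilon)\to w(0)^2$ as $\varepsilon\downarrow0$, and $w(0)=0$ if and only if $\bar S$ is a face of $S$.*

**Proof.** If $m\pm d\in S$, then by (2),
$$\mu|d|^2\le h(m+d)+h(m-d)-2h(m)\le L|d|^2.$$
This gives (a) and the second claim of (b). For $\varepsilon<1$,
$$w(0)^2\le\varepsilon\chi(\varepsilon)\le\varepsilon+\max\{w(\sqrt\varepsilon)^2,\ \sqrt\varepsilon D^2\},$$
and $w(\eta)\to w(0)$ as $\eta\downarrow0$ by compactness. □

MPS says that $\bar S=\{x\in S:\ell(x)=0\}$, so it implies that $\bar S$ is a face. If $\ell(x)\ge c|x-\bar x|^2$ on $S$, then every chord has $c|d|^2\le\ell(m)\le h(m)$, so (SC) holds. This covers weak sharp minima [2] and strongly convex sets with $\nabla f(\bar x)\ne0$.

The next lemma shows that a path which doubles back produces a long chord.

**Lemma 5.** *Let $j<k$ lie in a $\tau$-block at level $\eta$, where $\tau\le\theta/2$.*

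(a) *$\sigma(j,k)\le8r\,w(2\eta)+4|x^k-x^j|$.*

(b) *If $\eta\ge\varepsilon$ and $\tau\le\theta\delta/(512r^2\chi(\varepsilon))$, then*
$$\sigma(j,k)\le A\,|x^k-x^j|,\qquad A:=20r\sqrt{L\chi(\varepsilon)}.$$

**Proof.** Write $\sigma=\sigma(j,k)$, $T=T(j,k)\le\frac12$ and $\Delta=x^k-x^j$. Sums run over $j\le i<k$. Put
$$\lambda_i:=t_i\prod_{i<l<k}(1-t_l)\in[t_i/2,\ t_i],\qquad\Lambda:=\sum\lambda_i,\qquad m:=\Lambda^{-1}\sum\lambda_iv^i\in S.$$
Then $x^k=(1-\Lambda)x^j+\Lambda m$, that is, $m=x^j+\Delta/\Lambda$.

For signs $\epsilon_i=\pm1$, let
$$d:=\frac1{2\Lambda}\sum\epsilon_i\lambda_i(v^i-m).$$
Both $m+d$ and $m-d$ belong to $S$. Indeed, they are convex combinations of the $v^i$ with weights $(\lambda_i/\Lambda)(1\pm\frac12(\epsilon_i-\bar\epsilon))$, where $\bar\epsilon=\sum\epsilon_i\lambda_i/\Lambda$.

Take the coordinate of $\mathbb R^r$ in which the vectors $\lambda_iE(v^i-m)$ have the largest sum of absolute values. Let $\epsilon_i$ be their signs in that coordinate. Then $\sum\lambda_i|v^i-m|\le2r\Lambda|d|$. Since $R_i\le|v^i-m|+|\Delta|/\Lambda+\sigma$, we obtain $\sigma\le4r\Lambda|d|+2|\Delta|+\sigma/2$, and so
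$$\sigma\le8r\Lambda|d|+4|\Delta|.\tag{6}$$
The points $x^k\pm\Lambda d=(1-\Lambda)x^j+\Lambda(m\pm d)$ lie in $S$. Hence $\Lambda|d|\le w(2\eta)$, which proves (a).

For (b), write $\chi=\chi(\varepsilon)$. By (2) and (5), $h(m)\le2\eta+L|\Delta|^2/(2\Lambda^2)$. This bound is at least $\varepsilon$, so
$$\Lambda|d|\le\sqrt\chi\,\Big(T\sqrt{2\eta}+\sqrt{L/2}\,|\Delta|\Big).$$
By Lemma 2(b), $\sigma^2\ge\sum s_i^2\ge\theta\delta\eta T$. Therefore
$$T\sqrt{2\eta}\le\sigma\sqrt{2\tau/(\theta\delta)}\le\frac{\sigma}{16r\sqrt\chi}.$$
Substitution in (6) gives $\sigma\le(16r\sqrt{L\chi/2}+8)|\Delta|\le A|\Delta|$. □

We can now prove the upper bounds. Seen from an iterate, earlier iterates with small values of $g$ at widely different distances lie in almost nonacute directions. Few such directions fit in $\mathbb R^r$, and this gives every iterate a short description.

**Theorem 6.** *For the program* (1) *and $0<\delta\le1$, there is a constant $C$ such that for $0<\varepsilon\le\frac12$,*
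$$N_\delta(\varepsilon)\le C\min\left\{\sqrt{\chi(\varepsilon)/\varepsilon},\ \big(\chi(\varepsilon)\log^2(1/\varepsilon)\big)^{2r+1}\right\}.$$

**Proof.** Write $\chi=\chi(\varepsilon)$. The indices to be counted lie in the stages at levels $\eta=2^i\varepsilon$, $i\ge0$. Only levels below $\max_Sh$ occur.

*First bound.* Take $\tau=\theta/2$, and let $[a,b]$ be a $\tau$-block at level $\eta$. By (3), $|x^b-x^a|\le C\sqrt\eta$. Also $w(2\eta)\le\sqrt{2\chi\eta}$, so Lemma 5(a) gives $\sigma(a,b)\le C\sqrt{\chi\eta}$. By Lemma 2(b), $s_i\ge\theta\delta\eta/D$ for $a\le i<b$. With Lemma 2(d), the stage has at most $C\sqrt{\chi/\eta}$ indices. Summing over the levels proves the first bound, in fact for all $\varepsilon>0$.

*Second bound.* At most $2r$ nonzero vectors of $\mathbb R^r$ can have pairwise nonpositive scalar products [17]. By compactness, there is $\rho\in(0,1)$ such that among any $2r+1$ nonzero vectors, two make an angle with cosine greater than $2\rho$.

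By (3) and continuity, there is $\eta_1>0$ such that
$$\|\nabla^2\varphi(Ex)-I\|\le\rho\qquad\text{whenever }x\in S,\ h(x)\le2\eta_1.\tag{7}$$
By the first bound, only a bounded number of indices have $h(x^k)>\eta_1$. It remains to consider levels $\varepsilon\le\eta\le\eta_1$.

Take $\tau=\theta\delta/(512r^2\chi)$. By Lemma 2(d), these stages are covered by at most $C\chi\log(1/\varepsilon)$ $\tau$-blocks. It therefore suffices to show that each such block $[a,b]$ satisfies
$$b-a+1\le C\chi^{2r}\log^{4r+1}(1/\varepsilon).\tag{8}$$

*Step 1: an angle estimate.* Let $j<j'<k$ lie in the block, and suppose that
$$g(x^j)\le2g(x^i)\qquad\text{for }j\le i\le k.\tag{9}$$
Put $\Delta=x^k-x^j$, $\Delta'=x^k-x^{j'}$, $\sigma=\sigma(j,k)$ and $\sigma'=\sigma(j',k)$. By Lemmas 2(b) and 5(b), $|\Delta|$ and $|\Delta'|$ are positive.

Lemma 2(c), (9), (4) and Lemma 2(b) give
$$-\langle\nabla f(x^j),\Delta'\rangle\le\frac2\delta\sum_{j'\le i<k}t_iG_i\le\frac2{\theta\delta}\,\sigma'^2 .$$
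By (5),
$$\langle\nabla f(x^k),\Delta'\rangle\le\langle\nabla f(x^k)-\nabla f(x^{j'}),\Delta'\rangle\le L\sigma'^2.$$
Add these inequalities, put $C_1=L+2/(\theta\delta)$, and use Lemma 5(b):
$$\langle\nabla f(x^k)-\nabla f(x^j),\Delta'\rangle\le C_1\sigma'^2\le C_1A^2\,\frac{\sigma'}{\sigma}\,|\Delta||\Delta'|.$$
By (7), the left side is at least $\langle E\Delta,E\Delta'\rangle-\rho|\Delta||\Delta'|$. With $Q:=C_1A^2/\rho$, so that $1\le Q\le C\chi$, we conclude that
$$\sigma'\le\sigma/Q\quad\Longrightarrow\quad\langle E\Delta,E\Delta'\rangle\le2\rho|\Delta||\Delta'|.\tag{10}$$

*Step 2: describing an index.* Call $\lfloor\log_2g(x^i)\rfloor$ the *grade* of the index $i$. Fix $k\in[a,b]$, set $a_1=a$, and do the following for $l=1,2,\dots$.

1. Record the least grade that occurs in $[a_l,k]$, and let $j_l$ be the first index from $a_l$ onward with that grade. Stop if $j_l=k$.
2. Record the largest integer power $\hat\sigma_l$ of $1+1/Q$ that does not exceed $\sigma(j_l,k)$. Let $a_{l+1}$ be the first index with $\sigma(j_l,a_{l+1})\ge\hat\sigma_l$.

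Each $j_l$ satisfies (9). Whenever the procedure continues, $j_l<a_{l+1}\le j_{l+1}\le k$ and
$$\sigma(j_{l+1},k)\le\sigma(j_l,k)-\hat\sigma_l\le\sigma(j_l,k)/Q.$$
By (10), the nonzero vectors $E(x^k-x^{j_l})$ with $j_l<k$ have pairwise cosines at most $2\rho$. There are therefore at most $2r$ of them. So the record consists of at most $2r+1$ grades and at most $2r$ numbers $\hat\sigma_l$.

The record determines $k$. Given the run and $a_1=a$, it determines $j_1,a_2,j_2,\dots$ in turn, and the last of these is $k$.

*Step 3: counting records.* In the block, $\varepsilon<g(x^i)\le\max_Sg$, so there are at most $C\log(1/\varepsilon)$ possible grades. Every positive $\sigma(j,k)$ lies in $[\theta\delta\varepsilon/D,\ AD]$, and $A\le C\varepsilon^{-1/2}$. Hence each $\hat\sigma_l$ has at most $C\chi\log(1/\varepsilon)$ possible values. This proves (8). □

In the other direction, every long chord can be used to delay the method unless a solution lies in the relative interior. Part (a) below is the classical argument of [20, 9]. The comparison of $\sum t_k$ with $\sum t_k^2$ at the end of part (b) follows the idea of [3, 20].

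**Theorem 7.** (a) *If $\bar S$ meets $\operatorname{ri}S$ and $0<\delta\le1$, then $N_\delta(\varepsilon)=O(\log(1/\varepsilon))$.*

(b) *If $\bar S$ does not meet $\operatorname{ri}S$ and $0<\delta<1$, then there is $c>0$ such that $N_\delta(\varepsilon)\ge c\chi(\varepsilon)$ for all sufficiently small $\varepsilon$.*

**Proof.** (a) Take $\bar x\in\operatorname{ri}S$. The nonnegative affine function $\ell$ then vanishes on $S$, and $E\bar x\in\operatorname{ri}ES$. So there is $\gamma>0$ such that for each $x\in S\setminus\bar S$, some $u\in S$ has $Eu=E\bar x-\gamma E(x-\bar x)/|x-\bar x|$. Using (3),
$$g(x)\ge\langle\nabla f(x)-\nabla f(\bar x),x-u\rangle\ge\mu\gamma|x-\bar x|\ge c\sqrt{h(x)}.$$
By Lemma 2(a), each step decreases $h$ by at least $\theta^2\min\{G_k,G_k^2/D^2\}\ge c\,h(x^k)$.

(b) We first find $C_0,\eta_0>0$ such that for every $0<\eta\le\eta_0$, some $x\in S$ satisfies
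$$3\eta\le h(x)\le g(x)\le C_0\eta.\tag{11}$$
Fix $x^\circ\in\operatorname{ri}S$. For $0<\tau<1$, let $x_\tau=\tau x^\circ+(1-\tau)u$, with $u\in S$, minimize $f$ on $\tau x^\circ+(1-\tau)S$. By the minimum principle, $u$ minimizes $\langle\nabla f(x_\tau),\cdot\rangle$ on $S$. Hence
$$g(x_\tau)=\tau\langle\nabla f(x_\tau),x^\circ-u\rangle .$$
If $\ell(x^\circ)>0$, then $h(x_\tau)\ge\tau\ell(x^\circ)$ and $g(x_\tau)\le C\tau$, which gives (11).

If $\ell(x^\circ)=0$, then $\ell$ vanishes on $S$, and $\bar S=\{x\in S:Ex=E\bar x\}$ by (3). Thus $E\bar x\notin E(\operatorname{ri}S)=\operatorname{ri}ES$. Consequently there is a unit vector $y$ such that $\langle y,E(x-\bar x)\rangle$ is nonnegative on $S$ and positive at $x^\circ$. It follows that $|x_\tau-\bar x|\ge c\tau$, and so $h(x_\tau)\ge c\tau^2$. On the other hand,
$$h(x_\tau)\le h(\tau x^\circ+(1-\tau)\bar x)\le C\tau^2,$$
so $|x_\tau-\bar x|\le C\tau$. Therefore
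$$g(x_\tau)=\tau\langle\nabla f(x_\tau)-\nabla f(\bar x),x^\circ-u\rangle\le C\tau^2,$$
which again gives (11).

Now let $\varepsilon\le\eta\le\eta_0$. Choose $m\pm d\in S$ with $h(m)\le\eta$ and $|d|=w(\eta)$, and start at a point $x^0$ satisfying (11). While $h(x^k)>\eta$, convexity gives $\langle\nabla f(x^k),x^k-m\rangle\ge0$. The same inequality then holds with $m$ replaced by one of the two points $m\pm d$, say $m'$.

Let $u^k$ minimize $\langle\nabla f(x^k),\cdot\rangle$ on $S$. Both
$$\delta u^k+(1-\delta)m\qquad\text{and}\qquad\delta u^k+(1-\delta)m'$$
satisfy (4), and they differ by $\pm(1-\delta)d$. Take as $v^k$ the one farther from $x^k$. Then
$$R_k\ge R:=\tfrac12(1-\delta)w(\eta).$$

Let $N$ be the first index with $h(x^N)\le\eta$, and put $T=T(0,N)$. By (11), convexity and Lemma 2(c),
$$2\eta\le f(x^0)-f(x^N)\le\langle\nabla f(x^0),x^0-x^N\rangle\le C_0\eta T.$$
Thus $T\ge2/C_0$. By Lemma 2(a) and the Cauchy–Schwarz inequality,
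$$C_0\eta\ge f(x^0)-f(x^N)\ge\tfrac12\theta\mu R^2\sum_{k<N}t_k^2\ge\frac{\theta\mu R^2T^2}{2N}.$$
Hence $N_\delta(\varepsilon)\ge N\ge c\,w(\eta)^2/\eta$. Finally, $N_\delta(\varepsilon)\ge1$, and $w(\eta)^2/\eta\le D^2/\eta_0$ for $\eta>\eta_0$. □

Lemma 4 and Theorems 6 and 7 give the following characterizations at once.

**Corollary 8.** *Let $0<\delta<1$, and suppose that $\bar S$ does not meet $\operatorname{ri}S$. As $\varepsilon\downarrow0$:*

(a) *$N_\delta(\varepsilon)$ is bounded by a power of $\log(1/\varepsilon)$ if and only if $\chi(\varepsilon)$ is.*

(b) *$N_\delta(\varepsilon)=o(1/\varepsilon)$ if $\bar S$ is a face of $S$, and $N_\delta(\varepsilon)=\Theta(1/\varepsilon)$ otherwise.* □

For semialgebraic problems, which include convex quadratic programs over compact spectrahedra, there is nothing between polylogarithmic and polynomial growth.

**Theorem 9.** *Let $f$ and $S$ in* (1) *be semialgebraic, let $0<\delta<1$, and suppose that $\bar S$ does not meet $\operatorname{ri}S$. The following are equivalent:*

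(i) *The short chord property* (SC) *holds.*

(ii) *$N_\delta(\varepsilon)=O(\log^{4r+2}(1/\varepsilon))$.*

(iii) *$N_\delta(\varepsilon)=O(\varepsilon^{-\alpha})$ for every $\alpha>0$.*

*If they fail, there is a rational $\alpha\in(0,1]$ such that $c\varepsilon^{-\alpha}\le N_\delta(\varepsilon)\le C\varepsilon^{-(1+\alpha)/2}$ for all small $\varepsilon$.*

**Proof.** Lemma 4(a) and Theorem 6 give (i)⇒(ii), and (ii)⇒(iii) is clear.

The function $w(\eta)^2/\eta$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable either vanishes for all small $\eta>0$ or is asymptotic to a nonzero multiple of a rational power of $\eta$ [1]. If (i) fails, then $\chi$ is unbounded, so $\chi(\varepsilon)=\Theta(\varepsilon^{-\alpha})$ for some rational $\alpha\in(0,1]$. Theorems 6 and 7(b) give the last assertion, which excludes (iii). □

Two questions are left open. We do not determine the exact exponent when $0<\alpha<1$, and we do not know whether Theorem 7(b) holds for $\delta=1$. The power of the logarithm, however, is of the right order.

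**Example 10.** For every $r$ there is a semialgebraic program (1) that satisfies (SC) and has $N_1(\varepsilon)\ge c\log^r(1/\varepsilon)$ for small $\varepsilon$, under exact line search.

Take linearly independent unit vectors $u_1,\dots,u_r\in\mathbb R^r$ with $\langle u_i,u_j\rangle=-1/r$ for $i\ne j$. Define $u_0$ by $\langle u_0,u_i\rangle=-1$ for all $i\ge1$. Let
$$q_i=1+\frac{i}{5(r+1)},\qquad p_i=\frac{q_i}{q_i-1}\qquad(1\le i\le r+1).$$
Minimize $f(y,z)=\frac12\|y\|^2+z$ on the convex hull $S$ of the curves
$$(\xi u_0,\ \xi^2)\quad\text{and}\quad(\xi u_i,\ \xi^{p_i}/p_i),\quad i=1,\dots,r,\qquad 0\le\xi\le1 .$$
The solution is the origin.

Every point of $S$ has the form $(\xi u_0+u,z)$, where $\xi^2\le z$ and $u$ is a nonnegative combination of $u_1,\dots,u_r$. If a chord has $f\le\eta$ at its midpoint, then $\xi^2\le2\eta$ at both ends. The two vectors $u$ therefore have a sum of norm $O(\sqrt\eta)$. By linear independence and nonnegativity, each has norm $O(\sqrt\eta)$. Hence (SC) holds.

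Start at $(\lambda u_0,\lambda^2)$ with $\lambda$ small, and put $a_i=-\langle y,u_i\rangle$. Initially $a_i=\lambda$. Throughout the run, $\|y\|=O(\lambda)$ and $z=O(\lambda^2)$. If $a_i>0$, the linear function $\langle\nabla f(y,z),\cdot\rangle$ has minimum $-a_i^{q_i}/q_i$ on curve $i$, attained at $\xi=a_i^{q_i-1}$. On curve $0$ it is at least $-C\lambda^2$.

As long as $\max_ia_i^{q_i}/q_i\ge\lambda^{6/5}$, the subproblem is therefore solved on a curve $i$ attaining this maximum. Say that such an iteration has *type $i$*. Give type $r+1$ to the first iteration at which the inequality fails, and ignore the rest of the run.

In an iteration of type $i\le r$ we have $a_i\ge\lambda^{6/5}$, so $f>\lambda^3$ and $\xi\ge\lambda^{1/4}$. Uniformly as $\lambda\downarrow0$,
$$G_k=(1+o(1))\,a_i^{q_i}/q_i,\qquad R_k=(1+o(1))\,\xi,\qquad t_k=G_k/R_k^2<1.$$
The step thus adds $(a_i/q_i)(u_i+o(1))$ to $y$. For a constant $\gamma\in(0,1)$, the new values satisfy
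$$a_i^+\ge\gamma a_i,\qquad a_j^+\ge a_j+\gamma a_i\quad(j\ne i).\tag{12}$$
In particular all $a_j$ stay positive.

At an iteration of type greater than $i$ we have $a_i^{q_i}\le C\lambda^{q_{i+1}}$. Hence $a_i<\lambda^{1+r\kappa}$ there, where $\kappa=1/(7r(r+1))$. We claim, for $i=1,\dots,r$, that whenever $a_i\ge\lambda^{1+(r-i)\kappa}$, at least $c\log^i(1/\lambda)$ iterations pass before the next one of type greater than $i$.

By (12), $a_i$ decreases only in iterations of type $i$, and then retains at least the fraction $\gamma$ of its value. So at least $c\log(1/\lambda)$ iterations of type $i$ must first be performed with $a_i\ge\lambda^{1+(r-i+1/2)\kappa}$. This proves the claim for $i=1$. For $i>1$, each of these iterations leaves $a_{i-1}\ge\lambda^{1+(r-i+1)\kappa}$, by (12). By induction, each is followed by $c\log^{i-1}(1/\lambda)$ iterations of type less than $i$, and the claim follows.

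The case $i=r$ applies at the start and gives $N_1(\lambda^3)\ge c\log^r(1/\lambda)$.

## 3. Conic linear complementarity problems

Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $K^*$. Let $M$ be positive semidefinite, not necessarily symmetric. Throughout this section we assume that the problem
$$x\in K,\qquad Mx+q\in K^*,\qquad\langle x,Mx+q\rangle=0\tag{13}$$
has a solution. We apply the method of Definition 1 to
$$f(x):=\langle x,Mx+q\rangle,\qquad S:=\{x\in K:Mx+q\in K^*\}.$$
The set $S$ may now be unbounded. For the nonnegative orthant, this use of the method goes back to Frank and Wolfe [6], who proved finite termination for convex quadratic programs; see also Shiau [18]. For other cones, such as the semidefinite cone, error bounds can be very weak [19]. We assume no error bound, no nondegeneracy and no MPS.

Define
$$B(x,y):=\tfrac12\big(\langle x,My+q\rangle+\langle y,Mx+q\rangle\big).$$
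This function is symmetric, affine in each argument and nonnegative on $S\times S$. Moreover,
$$B(x,x)=f(x),\qquad\langle\nabla f(x),x-y\rangle=2\big(f(x)-B(x,y)\big).$$
Hence $f\le g\le2f$ on $S$. The upper bound extends the observation in [5, Lemma 11] that the linearized problems are bounded below. Also,
$$4f\big(\tfrac12(x+y)\big)=f(x)+f(y)+2B(x,y)\ge f(x)+f(y).$$
Thus (SC) holds with $C=4$, even for the degenerate problems on which MPS fails by [5, Theorem 13]. We now show that nonnegativity of $B$ also excludes the behavior of Example 10.

Put $\nu:=1+\operatorname{rank}(M+M^{\mathrm T})$. If $K$ is the nonnegative orthant, we may instead take $\nu=n$. If $K$ is a cone of positive semidefinite matrices, we may instead take $\nu$ to be their order. The first lemma says that $\sqrt f$ is concave on $S$ up to the factor $\sqrt\nu$.

**Lemma 11.** *For any $v^1,\dots,v^N\in S$ and $\lambda_1,\dots,\lambda_N\ge0$,*
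$$\Big(\sum_j\lambda_j\sqrt{f(v^j)}\Big)^2\le\nu\sum_{j,k}\lambda_j\lambda_kB(v^j,v^k).$$

**Proof.** Since $B\ge0$, we may discard the points with $f(v^j)=0$. Let
$$\Gamma_{jk}=\frac{B(v^j,v^k)}{\sqrt{f(v^j)f(v^k)}}.$$
By homogeneity it suffices to prove $\langle\pi,\Gamma\pi\rangle\ge1/\nu$ on the unit simplex.

As in Motzkin and Straus [15], take a minimizer $\pi$ of smallest support. If $\Gamma_{jk}\ge1$ for distinct $j,k$ in the support, then the form is concave along $e_j-e_k$, and a minimizer of smaller support exists. Hence $0\le\Gamma_{jk}\le1$ on the support.

The symmetric matrix with entries $\sqrt{\pi_j\pi_k}\,\Gamma_{jk}$ thus has trace $1$ and squared Frobenius norm at most $\langle\pi,\Gamma\pi\rangle$. It has at most $\nu$ positive eigenvalues, because $B$ is represented by $\frac12(M+M^{\mathrm T})$ bordered with one row and column. These eigenvalues sum to at least $1$, so their squares sum to at least $1/\nu$.

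Now let $K$ be the semidefinite cone of order $\nu$. Write $X_j=v^j$, $W_j=Mv^j+q$ and $X=\sum\lambda_jX_j+\gamma I$, with $\gamma>0$. Since $X_j\preceq\langle X^{-1},X_j\rangle X$, we have
$$f(v^j)\le\langle X^{-1},X_j\rangle\langle X,W_j\rangle.$$
By the Cauchy–Schwarz inequality, the left side of the lemma is at most $\nu\langle X,\sum\lambda_jW_j\rangle$. Let $\gamma\downarrow0$. The orthant is the case of diagonal matrices. □

For a $\delta$-run, write $f_k=f(x^k)$, $F_k=f(v^k)$ and $b_k=B(x^k,v^k)$. Then $G_k=2(f_k-b_k)\ge\delta f_k$. The exact step $t_k^*$ equals $1$ if $F_k\le b_k$. Otherwise
$$\frac{t_k^*}{1-t_k^*}=\frac{f_k-b_k}{F_k-b_k}\ge\frac{\delta f_k}{2F_k}.\tag{14}$$
Since $f$ is quadratic, the Armijo step is the largest of $\frac12,\frac14,\dots$ that does not exceed $t_k^*$. Under either rule,
$$f_{k+1}\le f_k-\tfrac12t_kG_k\le(1-\tfrac12\delta t_k)f_k.\tag{15}$$

**Lemma 12.** *Fix an index $a$, and let $\Lambda_k:=\prod_{a\le i<k}(1-t_i)^{-1}$. Let $J$ be a nonempty finite set of indices $k\ge a$ for which $\Lambda_k<\infty$, $F_k>0$ and*
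$$t_k\ge(1-t_k)\frac{\delta f_k}{8F_k}.\tag{16}$$
*Put $z_k:=\Lambda_kf_k/\sqrt{F_k}$. Then $J$ has at most $(17\nu/\delta)\max_Jz_k/\min_Jz_k$ elements.*

**Proof.** For $k\in J$,
$$\Lambda_kx^k=x^a+\sum_{a\le j<k}\Lambda_{j+1}t_jv^j,\tag{17}$$
and the coefficients on the right sum to $\Lambda_k$. Put $\lambda_k=\delta\Lambda_kf_k/(8F_k)$. By (16), $\lambda_j\le\Lambda_{j+1}t_j$ for $j\in J$ with $j<k$. Since $B\ge0$,
$$\sum_{j\in J,\ j<k}\lambda_jB(v^j,v^k)\le\Lambda_kb_k\le\Lambda_kf_k=\frac8\delta\lambda_kF_k.$$
It follows that
$$\sum_{j,k\in J}\lambda_j\lambda_kB(v^j,v^k)\le\frac{17}\delta\sum_{k\in J}\lambda_k^2F_k.$$
As $\lambda_k\sqrt{F_k}=\delta z_k/8$, Lemma 11 gives $(\sum_Jz_k)^2\le(17\nu/\delta)\sum_Jz_k^2$. Hence $\sum_Jz_k\le(17\nu/\delta)\max_Jz_k$, and the claim follows. □

**Theorem 13.** *Let* (13) *be monotone and solvable, and consider any $\delta$-run with $0<\delta\le1$. Let $F$ be an upper bound for $f(x^0)$ and all $f(v^k)$.*

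(a) *With Armijo steps, every iterate satisfies*
$$f(x^N)\le2F\cdot2^{-\delta^2N/(140\nu)}.$$
*If the balls of radius $\gamma>0$ about $x^0$ and $Mx^0+q$ lie in $K$ and $K^*$ respectively, the same holds with $F=f(x^0)^2/\gamma^2$, whatever the values $f(v^k)$.*

(b) *With exact line search and $0<\varepsilon<F$, at most $1+510\nu\delta^{-2}\lceil\log_2(F/\varepsilon)\rceil^2$ iterates have $f(x^k)>\varepsilon$.*

**Proof.** (a) Assume $f_N>0$, and put $\alpha=\log_2(f_0/f_N)$. By (15), $\sum_{k<N}t_k\le3\alpha/(2\delta)$. So at most $3\alpha/\delta$ of the first $N$ steps have $t_k=\frac12$. Take $a=0$ in Lemma 12. Since $(1-t)^{-1}\le4^t$ on $[0,\frac12]$, we have $\Lambda_k\le2^{3\alpha/\delta}$ for $k\le N$.

In each remaining step, $t_k^*<2t_k\le\frac12$. By (14), $F_k>f_k$ and $t_k\ge\delta f_k/(8F_k)$. Thus (16) holds, and
$$f_N/\sqrt F\le z_k\le2^{3\alpha/\delta}\sqrt{f_0}.\tag{18}$$
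This range is covered by at most $3\alpha/\delta+\log_2(2F/f_N)$ intervals with endpoint ratio $2$. By Lemma 12, each interval accounts for at most $34\nu/\delta$ steps. Therefore
$$N\le\frac{3\alpha}\delta+\frac{34\nu}\delta\Big(\frac{3\alpha}\delta+\log_2\frac{2F}{f_N}\Big)\le\frac{140\nu}{\delta^2}\log_2\frac{2F}{f_N}.$$

Under the assumption on the two balls, every $v\in S$ satisfies
$$B(x^0,v)\ge\tfrac12\gamma(\|Mv+q\|+\|v\|)\ge\gamma\sqrt{f(v)}.$$
Taking $v=x^0$ shows that $F:=f_0^2/\gamma^2\ge f_0$. By (17), $\Lambda_kf_k\ge\Lambda_kb_k\ge B(x^0,v^k)$, so $z_k\ge\gamma=f_0/\sqrt F$. Hence (18) holds with this $F$, and the rest of the proof is unchanged.

(b) By (14), condition (16) holds whenever $F_k>0$. By (15) and the proof of Lemma 2(d) with $\theta=\tau=\frac12$, the indices of each stage split into at most $5/\delta$ blocks. On each block, $1\le\Lambda_k\le2$, where $a$ is its first index.

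Among the indices of one block whose values $F_k$ lie in an interval with endpoint ratio $2$, the numbers $z_k$ vary by a factor at most $4\sqrt2<6$. By Lemma 12, there are at most $102\nu/\delta$ such indices.

If $f_{k+1}>\varepsilon$, then both $f_k$ and $F_k$ lie in $(\varepsilon,F]$, because exact line search gives $F_k\ge f_{k+1}$. Summing over the $\lceil\log_2(F/\varepsilon)\rceil$ stages and the same number of intervals for $F_k$ gives the bound. □

The linear dependence on $\nu$ cannot be improved by more than logarithmic factors.

**Example 14.** Let $n\ge3$, $K=\mathbb R_+^{n+1}$, $x=(\alpha,y)\in\mathbb R\times\mathbb R^n$, and
$$M=\begin{bmatrix}1&-2e^{\mathrm T}\\0&nI+ee^{\mathrm T}\end{bmatrix},\qquad q=\begin{bmatrix}2\\0\end{bmatrix}.$$
Then $f=2\alpha+(\alpha-\langle e,y\rangle)^2+n\|y\|^2$, and the vertices of $S$ are $0$ and the points $(0,e_i)$.

Start at $(1,0)$, where $f=3$, and use optimal vertices of the subproblems. While $\alpha>\langle e,y\rangle$ and $y$ has a zero component, the vertex chosen is some $(0,e_i)$ with $y_i=0$. Then $F_k=n+1$, the equality in (14) gives $t_k\le f_k/F_k\le3/(n+1)$, and $\alpha+\langle e,y\rangle=1$ is preserved. Consequently $\alpha>\frac12$ and $f(x^k)>1$ for all $k\le n/6$.
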